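# Queue or lounge with rational customers: all equilibrium outcomes and the optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lounge beside a first-come, first-served queue makes waiting cheaper, but its users can be overtaken. We determine what a lounge can achieve with fully rational customers. The setting is an M/G/1 queue with finite service variance, linear waiting costs, a non-idling server, no balking and no payments. The system may use any information policy, menu of binding options and release rule, provided that arrivals can go straight to the queue and lounge users join at its tail.

Under every design, a unit of lounge time costs on average exactly $\rho$ units of overtaking, where $\rho$ is the load. Hence no design attracts identical customers whose ratio of lounge cost to queue cost exceeds $1-\rho$. When this ratio is private with an arbitrary distribution $F$, we characterize by linear inequalities all equilibrium profiles of mean waiting times, over all designs including those that hide the state. A last-come, first-served lounge has dominant strategies whatever the customers observe. It minimizes the mean queue length among all designs at every load if and only if $p/F(p)$ is convex, which holds for every log-concave density. The system's and the customers' preferred designs can differ at every load.

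## I. Introduction

Since Naor [2], the theory of strategic queueing has mostly asked whether a customer should wait; see [3], [4]. Lounges, pagers and callback services raise the question of *where* to wait.

Sultana, Agarwal and Kavitha [1] study an M/M/1 queue with a lounge. Waiting costs $\alpha$ per unit time in the queue and $\beta<\alpha$ in the lounge, and a lounge visit is ended by an exponential clock of rate $\nu$. Their customers see both occupancies and follow a pessimistic fluid heuristic. These customers reject the lounge once the load reaches $\Delta:=1-\beta/\alpha$, and the authors find no conflict between the system and its customers. They leave open how customers respond to a lounge from which the longest-waiting person is called.

One may suspect that the failure at high load comes from the pessimism, or from the particular lounge. To decide this, one has to treat rational customers and all ways of running a lounge at once.

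Earlier work on rational waiting outside a queue studies particular mechanisms. Mandelbaum and Yechiali [5] let one customer postpone joining. Juneja and Manjunath [6] let customers decide when to leave a lounge. Retrials are studied in [7] and callbacks in [8]. Closest to us are Engel and Hassin [9], who analyze identical customers in an M/M/1 system with a hidden first-come, first-served (FCFS) virtual queue. The comparison of $\beta/\alpha$ with $1-\rho$ already appears there, for that mechanism. General classes of disciplines are considered in [11], [12], but for joining and reneging decisions with a single place to wait.

Our results, in the model of Section II, are as follows.

1. For identical customers, $\Delta$ is the critical load across all designs. Above it no lounge is used. Below it every centralized policy can be implemented in dominant strategies (Theorem 2).
2. For privately known cost ratios, we find exactly which mean waiting times arise in an equilibrium of some design (Theorem 3). The designs constructed for this theorem hide the state.
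3. A last-come, first-served (LCFS) lounge minimizes the mean queue length at every load exactly when $p/F(p)$ is convex. Under strict convexity, and with a visible lounge, no other release order is optimal (Theorem 4).
4. For truncated exponential cost ratios, no design minimizes both the mean queue length and the customers' mean cost, at any load (Theorem 5).

Several ideas are borrowed. Hassin [10] first used LCFS to align incentives in a queue. Achievable regions go back to Coffman and Mitrani [13], and Afèche [14] combined them with incentive constraints and prices. Envelope arguments and convexification are from Myerson [15], and screening by wasteful effort is studied in [16], [17]. Here the role of money is played by time in the queue. This time cannot be set freely, and it also determines everyone's outside option. We handle this with a conservation law for overtaking (Theorem 1) and an inequality that makes the resulting constraints sufficient (Lemma 2).

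## II. Queueing system with a general lounge

Customers arrive at a single server in a Poisson stream of rate $\lambda$. Successive services have i.i.d. positive durations with mean $1/\mu$ and finite second moment $m_2$. Put $\rho:=\lambda/\mu$ and $R:=\lambda m_2/2$. Let $Q$ be the number of customers in the queue, including the one in service, and $L$ the number in the lounge.

Each customer privately knows her *type* $b=\beta/\alpha\in(0,1)$. Types are i.i.d. with distribution function $F$, independently of arrivals and services. If she spends time $T$ in the lounge and then waits $X$ in the queue, her cost in units of $\alpha$ is $X+bT$.

A *design* gives each arrival a signal and a set of options, and decides when each lounge user is released to the queue. It may randomize and use the whole history. A chosen option is binding. An option may, however, be a contingent plan, so lounges that one can leave at will are included. Simultaneous moves are executed one at a time. We assume:

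- **A.1** The server never idles while the lounge is occupied.
- **A.2** $\rho<1$.
- **A.3** Every arrival has the *direct option* of joining the tail of the queue at once. Released customers also join the tail. The queue is FCFS and non-preemptive, and it is left only by completing service. Nobody balks or abandons.
- **A.4** No signal or decision uses future arrivals, or the duration of a service that has not begun. A customer's type affects the system only through her chosen option.

By A.1, $Q+L$ is the ordinary M/G/1 occupancy process under every design. A *cycle* is an idle period followed by a busy period. A design may carry a random state into a cycle, independent of that cycle's arrivals, types and services. We work in steady state, where this state has the same law in each cycle.

For a quantity $Z$ attached to customers, the customer average $\mathbb E[Z]$ is the expected sum of $Z$ over a cycle divided by the expected number of customers in a cycle. Ordinary expectation is written $\mathrm E$. The Pollaczek–Khinchine formula gives

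$$\mathbb E[T+X]=W:=\frac{R}{1-\rho}.\tag{1}$$

The *lounge share* is $\Lambda:=\mathbb E[T]/W$. By Little's law, the mean numbers waiting in the lounge and in the queue are $\lambda W\Lambda$ and $\lambda W(1-\Lambda)$.

## III. Decisions of rational customers

A *response* maps signals to options, possibly at random. A strategy assigns a response to each type. It is an *equilibrium* if, for $F$-almost every $b$, the assigned response minimizes the steady-state mean of $X+bT$ when all other customers follow the strategy. A choice is *dominant* if it is optimal after every history, whatever the others do.

### A. The price of lounge time

Let $V$ be the wait that a customer would have under the direct option, and put $D:=T+X-V$. Her cost relative to that option is

$$X+bT-V=D-(1-b)T.\tag{2}$$

Say that $j$ *overtakes* $i$ if $j$ enters the queue while $i$ is in the lounge. By A.1 and A.3, $D$ is the total service time of a customer's overtakers.

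Let $L^-$ be the lounge size that she finds on arrival, and $L^+$ the lounge size just after she enters the queue. Under the direct option, $T=D=0$ and $L^+=L^-$.

**Theorem 1. [Overtaking law]** *The following hold for every design and every strategy.*

*(a) Give the customers i.i.d. marks, each independent of the past, such as their types. For every set $S$ of marks,*

$$\mathbb E[D;S]\ \ge\ \rho\,\mathrm P(S)\,\mathbb E[T;S],\qquad\text{and}\qquad \mathbb E[D]=\rho\,\mathbb E[T].\tag{3}$$

*(b) If $H$ is the history up to a customer's arrival, including her type and choice, then*

$$\mathrm E[D\mid H]=\rho\,\mathrm E[T\mid H]+\frac{L^--\mathrm E[L^+\mid H]}{\mu}.\tag{4}$$

*(c) $L^-$ and $L^+$ have the same distribution under $\mathbb E$.*

*Proof.* Whether $j$ overtakes $i$ is settled before $j$'s service begins. By A.4, the expected total service time of overtakers is therefore $1/\mu$ times their expected number.

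(a) Suppose that $i$ arrives before $j$. If $i$ has already entered the queue when $j$ arrives, neither overtakes the other. If $i$ is still in the lounge, exactly one overtakes the other, namely the first to enter the queue.

Let $L^S(t)$ count the lounge users with marks in $S$, and let $a_j$ be $j$'s arrival time. The number of overtakings within $S$ during a cycle is thus $\sum_{j\in S}L^S(a_j-)$. By the compensation formula for Poisson arrivals, its mean is

$$\lambda \mathrm P(S)\,\mathrm E\int_{\rm cycle}L^S(t)\,dt=\lambda \mathrm P(S)\,\mathrm E\sum_{i\in S}T_i .$$

Overtakers outside $S$ can only add delay, and there are none when $S$ contains every mark.

(b) The claim is trivial for the direct option. Otherwise let $A$ be the number of arrivals during her stay. Each of the $L^-+A$ customers concerned either overtakes her or is left in the lounge, so she has $L^-+A-L^+$ overtakers. Her stay ends at a stopping time, no later than the end of the busy period. Hence $\mathrm E[A\mid H]=\lambda \mathrm E[T\mid H]$.

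(c) In a cycle, the lounge size moves from $\ell$ to $\ell+1$ as often as from $\ell+1$ to $\ell$. ∎

Write $v:=\mathbb E[V]$ and $\bar\tau:=\mathbb E[T]$. Equations (1) and (3) give

$$v=W-\rho\bar\tau.\tag{5}$$

If releases follow LCFS order, then $L^+=L^-$ on every path, regardless of the release times. By (2) and (4),

$$\mathrm E[X+bT-V\mid H]=\big(b-(1-\rho)\big)\,\mathrm E[T\mid H]\qquad\text{under LCFS}.\tag{6}$$

Thus every design charges the price $\rho$ on average, while LCFS charges it after every history.

### B. The critical load

**Theorem 2. [Identical customers]** *Suppose that all customers have type $b=1-\Delta$.*

*(a) If $\rho>\Delta$, then $\Lambda=0$ in every equilibrium of every design.*

*(b) Let $\rho<\Delta$, and suppose that some option gives a positive mean lounge time to every arrival who finds the server busy. Then $\Lambda>0$ in every equilibrium.*

*(c) Let $\rho\le\Delta$. Take any controller that may force arrivals into the lounge but otherwise obeys A.1–A.4. The law of its process $(Q,L)$ is produced by a design in which obedience is dominant. In particular, $\Lambda=1$ is attainable.*

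*Proof.* (a) In equilibrium the mean of (2) is at most zero. By (3), that mean equals $(\rho-\Delta)\bar\tau$.

(b) Suppose that $\bar\tau=0$. Then arrivals almost surely find $L^-=0$, and by (3) the equilibrium cost is $v$. By (2) and (4), a customer who takes the stated option changes her cost by at most $\rho-\Delta$ times her mean lounge time. This is negative, a contradiction.

(c) Simulate the controller. Offer the lounge to exactly those arrivals whom it would send there. Whenever it releases somebody, release the most recent entrant. After a refusal, continue with any LCFS rule until the cycle ends. Obedience is dominant by (6), and it reproduces $(Q,L)$. To obtain $\Lambda=1$, offer the lounge to everyone and release a customer only when the queue is empty. ∎

For identical customers, incentives therefore either rule the lounge out or impose no restriction at all. This holds for any cost that depends on $(Q,L)$, including the quadratic cost in [1].

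Parts (a) and (b) apply to the model of [1] for every $\nu$, and to the FCFS lounge proposed there. So the critical load obtained from the heuristic is exact for rational customers, apart from ties at $\rho=\Delta$.

Equilibria do exist in these two models, with random or FCFS selection under A.1. A strategy is a point of the compact convex set $[0,1]^{\{(Q,L)\}}$. The lounge cost at each state is continuous in the strategy, because finitely many events reach finitely many states and the remaining busy period has a fixed integrable law. Glicksberg's fixed point theorem [19] then applies to the best-response correspondence.

## IV. Analysis with private costs

Now let $F$ be arbitrary. The *outcome* of an equilibrium is the pair of functions

$$\tau(b):=\mathbb E[T\mid b],\qquad x(b):=\mathbb E[X\mid b],$$

identified up to $F$-null sets.

Give each customer a *rank* $u$, uniform on $(0,\rho)$, with type $b(u)=F^{-1}(1-u/\rho)$. Higher ranks like the lounge more, and the ranks below $c$ bring load $c$. We write $\tau(u)$ for $\tau(b(u))$, and similarly for other functions. A bar denotes the mean under $F$.

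**Theorem 3. [All equilibrium outcomes]** *Let $\tau,x\ge0$ be $F$-integrable. Put $v:=W-\rho\bar\tau$ and $d:=\tau+x-v$. Then $(\tau,x)$ is the outcome of an equilibrium of some design if and only if both conditions below hold.*

**(C1)** *For all $b,b'$ in a set of full $F$-measure,*

$$x(b)+b\tau(b)\le\min\{v,\ x(b')+b\tau(b')\}.$$

**(C2)** *For every $c\in[0,\rho]$,*

$$\int_0^c d(u)\,du\ \ge\ c\int_0^c\tau(u)\,du,$$

*with equality at $c=\rho$.*

*Every such outcome is attained by a design that reveals nothing about the state and draws a static priority rule at the start of each cycle.*

Necessity is immediate. By (5), $v$ is the mean cost of the direct option. A customer can take that option or copy another type's response, which gives (C1). Condition (C2) is (3) for $S=\{u\le c\}$.

The rest of this section proves sufficiency. Fix $(\tau,x)$ satisfying (C1) and (C2). Let $y:=v-x=\tau-d$ be the queueing time saved relative to the direct option.

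### A. The exchange rate between lounge time and queue time

**Lemma 1.** *The function $\tau(u)$ is nondecreasing outside a null set. There is a nonincreasing $p:[0,\infty)\to[0,1]$ such that, for almost every $b$,*

$$y(b)=\int_0^{\tau(b)}p(t)\,dt,\qquad\text{and}\qquad p(t)\ge b\ \text{ for all }t<\tau(b).$$

*Proof.* On a set $B$ of full measure, (C1) reads

$$y(b)-b\tau(b)\ge\max\{0,\ y(b')-b\tau(b')\}.$$

Let $b>b'$. Adding the inequalities for the two types gives $\tau(b')\ge\tau(b)$. The inequality for $b$ then gives $d(b')-d(b)\ge(1-b)(\tau(b')-\tau(b))\ge0$.

So $d(u)$ is nondecreasing. Since $\int_0^cd\ge0$ for all $c$, it is nonnegative almost everywhere. Shrinking $B$, we may assume that $y\le\tau$ on $B$. Define

$$\Phi(t):=\min\Big\{t,\ \inf_{b\in B}\big[y(b)+b\,(t-\tau(b))\big]\Big\}.$$

The affine functions involved have nonnegative intercepts and slopes in $(0,1]$. Hence $\Phi$ is concave, nondecreasing and 1-Lipschitz, with $\Phi(0)=0$. By (C1), $\Phi(\tau(b))=y(b)$, and $b$ is a supergradient of $\Phi$ at $\tau(b)$. Take $p$ to be the right derivative of $\Phi$. ∎

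Define

$$q(t):=\mathrm P(\tau(b)>t),\qquad \sigma(t):=\rho(1-q(t)),\qquad J:=\{t\ge0:q(t)>0\}.$$

Up to null sets, $\tau(u)>t$ exactly when $u>\sigma(t)$. Lemma 1, the equality in (C2) and the bound $y\le v$ give

$$\int_Jq\,dt=\bar\tau,\qquad \int_Jpq\,dt=(1-\rho)\bar\tau,\qquad \int_Jp\,dt\le v,\qquad q(t)\le F(p(t)).\tag{7}$$

By Fubini's theorem, the inequalities in (C2) become

$$\int_J(c-\sigma(t))^+\,(1-c-p(t))\,dt\ge0,\qquad 0\le c\le\rho.\tag{8}$$

### B. From initial segments to all sets of ranks

Condition (C2) concerns only initial segments of ranks. The construction needs an inequality for other sets too, and the monotonicity of $p$ supplies it.

**Lemma 2.** *Let $S\subseteq[0,\rho]$ be a finite union of intervals, and let $k(s)$ be the length of $S\cap(s,\rho]$. Then*

$$\int_S\tau(u)\,du\ \ge\ \int_J\frac{p(t)\,k(\sigma(t))}{1-\sigma(t)-k(\sigma(t))}\,dt .$$

*Proof.* For $t\in J$ and $z\in[\sigma(t),\rho]$, put

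$$\varphi(t,z):=(z-\sigma(t))\Big(1-\frac{p(t)}{1-z}\Big).$$

This function is concave in $z$. Its absolute value is at most $\rho q(t)/(1-\rho)$, which is integrable. Since $\int_S\tau\,du=\int_Jk(\sigma(t))\,dt$, we must prove that

$$\int_J\varphi\big(t,\sigma(t)+k(\sigma(t))\big)\,dt\ge0.\tag{9}$$

*Step 1.* For $0\le c'<c\le\rho$,

$$\int_{\{t:\ c'\le\sigma(t)<c\}}\varphi(t,c)\,dt\ge0.\tag{10}$$

For $c'=0$ this is (8) divided by $1-c$. Raising $c'$ removes an initial interval of values of $t$. The sign of $\varphi(t,c)$ is that of $1-c-p(t)$, which is nondecreasing in $t$. So either only nonpositive terms are removed, or only positive terms remain. In both cases (10) holds.

*Step 2.* We may assume that $S$ is nonempty and that its intervals have positive length. Let $e:=\sup S$. On $[0,e)$ define

$$\kappa(s):=\mathbf 1\{s\notin S\}/k(s).$$

This function is bounded, because it vanishes near $e$. Take a Poisson process of intensity $\kappa$ on $[0,e)$ and add the point $e$. Call the points $c_1<\dots<c_n=e$, and set $c_0:=0$. For $s<e$, let $N(s)$ be the first point to the right of $s$. Then

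$$h(s):=\mathrm E[N(s)]-s=\int_s^e\exp\Big(-\int_s^c\kappa\Big)\,dc$$

satisfies $h'=\kappa h-1$ almost everywhere, with $h(e)=0$. The function $k$ satisfies the same linear equation and terminal condition, since $k'=-\mathbf 1_S=\kappa k-1$. Hence $\mathrm E[N(s)]=s+k(s)$.

*Step 3.* The integrand of (9) vanishes when $\sigma(t)\ge e$. By Jensen's inequality, the left side of (9) is at least

$$\mathrm E\int_{\{\sigma(t)<e\}}\varphi\big(t,N(\sigma(t))\big)\,dt=\mathrm E\sum_{j=1}^n\int_{\{c_{j-1}\le\sigma(t)<c_j\}}\varphi(t,c_j)\,dt .$$

Every term is nonnegative by (10). ∎

### C. Construction of the design

The building block is a *priority lounge with cutoff* $s\in[0,\rho]$. Ranks up to $s$ are sent to the queue. Every other customer enters the lounge with an index $a$ that is uniform on $(s,\rho)$. Indices are independent across customers, but each may be correlated with its owner's rank. A release occurs only when the queue is empty, and the smallest index goes first.

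By Cobham's formula [18], a top class of load $a$ in a non-preemptive M/G/1 priority queue has mean wait $R/(1-a)$. Apply this first to the ranks up to $s$. Then apply it to those ranks together with all indices up to $a$, and differentiate $aR/(1-a)$. We obtain

$$\text{mean direct wait}=\frac R{1-s},\qquad \text{mean lounge time at index }a=\frac R{(1-a)^2}\quad\text{(a.e. }a).\tag{11}$$

Lounge users do not wait in the queue.

*Proof of sufficiency in Theorem 3.* Let $m$ be the image under $\sigma(\cdot)$ of the measure $p(t)\,dt$ on $J$. It is a finite measure on $[0,\rho)$, and $y(u)=m([0,u))$ for almost every $u$.

*Step 1: choosing the indices.* Let $\mathcal G$ be the set of nonnegative measures $\Gamma(ds,du,da)$ on $[0,\rho]^3$ whose $(s,u)$-marginal is $m(ds)\mathbf 1\{u>s\}du$ and whose $(s,a)$-marginal is $m(ds)\mathbf 1\{a>s\}da$. This set is nonempty, convex and weakly compact.

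Let $\tau_\Gamma(u)\,du$ be the $u$-marginal of $(1-s)(1-a)^{-2}\,\Gamma$. These measures also form a convex, weakly compact set. By (7), each has total mass

$$\int\frac{\rho-s}{1-\rho}\,m(ds)=\frac\rho{1-\rho}\int_Jpq\,dt=\int_0^\rho\tau(u)\,du.\tag{12}$$

We claim that $\tau=\tau_\Gamma$ almost everywhere for some $\Gamma\in\mathcal G$. Otherwise the Hahn–Banach theorem gives a continuous function $w$ with

$$\int w\tau\,du<\inf_{\Gamma\in\mathcal G}\int w\tau_\Gamma\,du.\tag{13}$$

By (12) and uniform approximation, we may take $w$ to be a step function. Write $w=w_0+\sum_jw_j\mathbf 1_{S_j}$, where $w_0$ is a constant, the other $w_j$ are positive, and the $S_j$ are the nested upper level sets of $w$. Let $k_j$ be the function of Lemma 2 for $S_j$.

For each $s$, rearrange the steps of $w$ within $(s,\rho]$ in decreasing order of $w$. Let $a$ be the new position of $u$. This defines a measure $\Gamma\in\mathcal G$ that sends $S_j\cap(s,\rho]$ onto $(s,s+k_j(s)]$, up to endpoints. Therefore

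$$\int_{S_j}\tau_\Gamma\,du=\int m(ds)\int_s^{s+k_j(s)}\frac{1-s}{(1-a)^2}\,da=\int\frac{k_j(s)\,m(ds)}{1-s-k_j(s)}\le\int_{S_j}\tau\,du,$$

by Lemma 2. Together with (12), this contradicts (13). Fix $\Gamma$ with $\tau_\Gamma=\tau$.

*Step 2: choosing the cutoff.* By (7) and the definition of $v$,

$$\int(1-s)\,m(ds)=(1-\rho)\int_Jp\,dt+\rho\int_Jpq\,dt\le(1-\rho)(v+\rho\bar\tau)=R.$$

So $(1-s)\,m(ds)/R$ becomes a probability distribution once the missing mass is placed at $s=\rho$. At the start of each cycle, the system secretly draws $s$ from this distribution.

An arrival is told nothing. She may take the direct option or report a type. After a report, the system draws a rank $u$ from its conditional law given that type. If $u>s$, it also draws an index from $\Gamma(\cdot\mid s,u)$. It then runs the priority lounge with cutoff $s$.

*Step 3: verification.* Suppose that reports are truthful. The number of customers in a cycle is independent of $s$, so a typical customer faces the distribution of $s$ just defined. By (11), the mean lounge time of rank $u$ is $\tau_\Gamma(u)=\tau(u)$. Her mean saving of queueing time relative to the direct option is

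$$\int_{[0,u)}\frac R{1-s}\cdot\frac{(1-s)\,m(ds)}R=y(u).$$

By (5), the mean direct wait is $v$. Her mean wait in the queue is thus $v-y(u)=x(u)$.

Admit only reports from a set of full measure on which these identities and (C1) hold. Then (C1) says that truthful reporting is an equilibrium. ∎

With finitely many types, the difference between the two sides of (C2) is concave in $c$ on the rank interval of each type. It suffices to check the endpoints of these intervals. Optimizing any linear function of the outcome over all designs is then a finite linear program.

## V. Lounge design problem

The system now minimizes the mean queue length, or equivalently maximizes $\Lambda$. This also minimizes the mean of $Q+\omega L$ for every $\omega<1$. The optimum is taken over all designs and all their equilibria. Define

$$g(p):=\frac p{F(p)}\qquad\text{on}\qquad I:=\{p\in(0,1]:F(p)>0\}.$$

Let $\hat g$ be the greatest convex minorant of $g$ on $I$, and put $g=\hat g=\infty$ outside $I$.

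### A. Two designs

The *stack lounge* is open to everyone. It releases a customer only when the queue is empty, and then picks the most recent entrant. It requires no knowledge of $F$, $\lambda$ or the service law.

By (6), entering it if and only if $b\le1-\rho$ is dominant, whatever customers observe. We always use this equilibrium. The customers who go directly bring load $s=\rho(1-F(1-\rho))$ and wait $R/(1-s)$ on average. Nobody else waits in the queue. Hence

$$\Lambda_{\rm stack}=\frac{F(1-\rho)}{1-\rho+\rho F(1-\rho)}=\frac1{\rho+g(1-\rho)}.\tag{14}$$

The second design has two tiers. Customers who like the lounge most accept extra overtaking, and this pays for a cheaper tier for the others.

**Lemma 3.** *Let $p_1<1-\rho<p_2$ be points of $I$ with*

$$1-p_2\ge\rho\,(1-F(p_1)).\tag{15}$$

*Define $n_1,n_2$ by $n_1+n_2=1$ and $n_1p_1+n_2p_2=1-\rho$. Put $G:=n_1g(p_1)+n_2g(p_2)$. Then some equilibrium of some design has $\Lambda=1/(\rho+G)$.*

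*Proof.* Put $\bar\tau:=W/(\rho+G)$ and $t_i:=n_i\bar\tau/F(p_i)$. Then $v=W-\rho\bar\tau=G\bar\tau=p_1t_1+p_2t_2$. Define

$$\tau(b):=\sum_{i:\,p_i\ge b}t_i,\qquad x(b):=v-\sum_{i:\,p_i\ge b}p_it_i\ \ge0.\tag{16}$$

The mean of $\tau$ is indeed $\bar\tau$. Block $i$ lowers the cost of type $b$ by $(p_i-b)t_i$, and each type takes exactly the blocks for which this is nonnegative. So (C1) holds.

With $\sigma_i:=\rho(1-F(p_i))$, the difference between the two sides of (C2) is

$$M(c)=\sum_it_i\,(c-\sigma_i)^+(1-c-p_i).$$

By (15), $M\ge0$ on $[0,\sigma_1]$. On $[\sigma_1,\rho]$ it is concave, and $M(\rho)=\rho\bar\tau\sum_in_i(1-\rho-p_i)=0$. So (C2) holds, and Theorem 3 applies. ∎

### B. The optimal lounge

**Theorem 4. [Optimal lounge]**

*(a) In every equilibrium of every design,*

$$\Lambda\le\frac1{\rho+\hat g(1-\rho)}.$$

*(b) The stack lounge is optimal at every load $\rho\in(0,1)$ if and only if $g$ is convex on $I$.*

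*(c) If $F$ has a log-concave density, then $g$ is convex on $I$.*

*(d) Suppose that $g$ is convex on $I$ and strictly convex on an open subinterval containing $1-\rho$. Then every optimal equilibrium has the same outcome as the stack lounge. If its design shows $L$ to the arrivals, then its releases almost surely follow LCFS order.*

*Proof.* (a) Assume that $\bar\tau>0$. By (7), $q(t)\,dt/\bar\tau$ is a probability measure on $J$. Under it, $p(t)$ takes values in $I$ and has mean $1-\rho$. By (5), (7) and Jensen's inequality,

$$W-\rho\bar\tau=v\ \ge\ \int_Jp\,dt\ \ge\ \int_Jg(p(t))\,q(t)\,dt\ \ge\ \bar\tau\,\hat g(1-\rho).\tag{17}$$

(b) If $g$ is convex, then (14) meets the bound in (a).

Suppose that $g$ is not convex. It is continuous at $1$, and convexity on an interval is a local property. So there is a point $p_0\in I$, with $p_0<1$, such that $g$ is convex on no neighbourhood of $p_0$ in $I$. Every such neighbourhood contains points $p_1<p^*<p_2$ for which $g(p^*)$ lies strictly above the chord.

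Set $\rho:=1-p^*$. Near $p_0$ within $I$, the function $F$ is bounded away from zero. Hence (15) holds when the neighbourhood is small enough. Lemma 3 then gives a larger share than (14).

(c) Let $f$ be the density, and suppose that $g$ is not convex. Raising a chord slightly gives points $p_1<p_2<p_3$ of $I$ and an affine function $\ell$ that is above $g$ at $p_1,p_3$ and below it at $p_2$.

Since $g(p)/p$ is nonincreasing, $\ell(p_1)/p_1>\ell(p_2)/p_2$. Thus $\ell(0)>0$, and so $\ell>0$ on $[0,p_3]$.

The function $F(p)-p/\ell(p)$ vanishes at $0$ and has signs $+,-,+$ at $p_1,p_2,p_3$. Its derivative $f-\ell(0)/\ell^2$ therefore takes the signs $+,-,+$ in this order. But $f\ell^2$ is log-concave on $[0,p_3]$, so the set $\{f\ell^2>\ell(0)\}$ is an interval. This is a contradiction.

(d) Optimality forces equality throughout (17). Hence $p(t)=1-\rho$ and $q(t)=F(1-\rho)$ for almost every $t\in J$, and $(1-\rho)|J|=v$. By Lemma 1, types $b\le1-\rho$ have $\tau=|J|$ and $x=0$, while the other types have $\tau=d=0$. This determines the outcome, and it gives $d=\rho\tau$ for almost every type.

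Now suppose that $L$ is shown. Put

$$\tau_l(b):=\mathbb E[T;L^-=l\mid b],\qquad d_l(b):=\mathbb E[D;L^-=l\mid b].$$

A type $b'>1-\rho$ has equilibrium cost $v$. She could copy type $b$ when $L^-=l$ and go directly otherwise. By (2), this implies $d_l(b)\ge(1-b')\tau_l(b)$.

The function $F$ is strictly increasing near $1-\rho$, since otherwise $g$ would be linear on an interval there. We may therefore let $b'\downarrow1-\rho$, which gives $d_l(b)\ge\rho\tau_l(b)$. The sum of these inequalities over $l$ is an equality, so each of them is an equality.

By (4), $\mathbb E[L^+\mid L^-]=L^-$. By Theorem 1(c), $\mathbb E[e^{-L^+}]=\mathbb E[e^{-L^-}]$. The strict form of Jensen's inequality now yields $L^+=L^-$ almost surely.

Induct over the moves of a cycle. The lounge users, listed in order of arrival, always have $L^-=0,1,\dots,L-1$. Only the last of them can leave with $L^+=L^-$. This is LCFS order. ∎

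The optimal outcome in (d) places two customers in the lounge together with positive probability. Under the hypotheses of (d), a visible lounge with FCFS or random-order releases is therefore strictly suboptimal, in every equilibrium.

Formula (14) also describes high loads. If $F(p)=f_0p+o(p)$ near zero, then $\Lambda_{\rm stack}\to f_0/(1+f_0)$ as $\rho\to1$. For uniform types, the optimal share is exactly $1/(1+\rho)$. Only a fraction $1-\rho$ of the customers then choose the lounge, yet it holds more than half of all waiting.

Without convexity, tiers can matter a great deal. Let $\rho=1/2$, and suppose that 10% of the customers have $b=0.05$ while the rest have $b=0.55$. The stack lounge achieves $\Lambda=2/11$. Lemma 3 applies with $p_1=0.05$ and $p_2=0.55$, and it gives $G=0.545$ and $\Lambda=200/209$. This is optimal by Theorem 4(a), because $g(p)\ge0.495+0.1p$ on $I$. The share rises from 18% to 96%, although the majority would reject every lounge if they were the only customers.

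### C. System versus customers

For identical customers, the mean cost is $\alpha W(1-\Delta\Lambda)$. The system and the customers then rank all outcomes alike, in line with the agreement reported in [1]. With private costs this agreement can fail at every load.

**Theorem 5. [Conflict of interest]** *Suppose that $\alpha$ is common to all customers and that $b$ has density proportional to $e^{-\gamma b}$ on $(0,1)$, with $\gamma>0$. Then, at every load, no equilibrium of any design minimizes both the mean queue length and the customers' mean cost.*

*Proof.* Here $F(p)=C(1-e^{-\gamma p})$ with $C>1$. The function $g$ is convex by Theorem 4(c). It is analytic and not affine, so it is strictly convex. By Theorem 4(d), only the outcome of the stack lounge minimizes the mean queue length.

By (1), the customers' mean cost is $\alpha(W-U)$, where $U:=\int(1-b)\tau(b)\,dF(b)$. Integration by parts gives

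$$\int_0^p(1-b)\,dF(b)=(1-p)F(p)+Cp-F(p)/\gamma .$$

For the outcome (16), it follows that

$$U=\rho\bar\tau+Cv-\bar\tau/\gamma=CW-\big(\rho(C-1)+1/\gamma\big)\,\bar\tau.\tag{18}$$

The stack outcome has the form (16) with a single block at $p=1-\rho$, so it satisfies (18) too.

Choose $p_1<1-\rho<p_2$ close enough to $1-\rho$ that (15) holds. Strict convexity gives $G>g(1-\rho)$, so the two-tier outcome has a smaller $\bar\tau$ than the stack. By (18), it has a larger $U$, and hence a strictly lower mean cost. ∎

## VI. Conclusions

In an M/G/1 system satisfying A.1–A.4, lounge time has an average price of $\rho$ units of overtaking, and a design can only redistribute that price. For identical customers this makes $1-\beta/\alpha$ the exact critical load. For private costs, conditions (C1) and (C2) describe every redistribution that can be sustained. When the density of cost ratios is log-concave, the mean queue is shortest under a plain LCFS lounge.

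Two restrictions remain. The tiered designs hide the state, so we do not determine the optimum with a visible queue when $p/F(p)$ is not convex. The designs we construct also rely on binding choices, as in [1]. The upper bounds still hold when customers may leave the lounge at will, but we have not shown that they can then be attained.
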